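# SHARP ERROR ESTIMATES FOR SPLIT BREGMAN METHODS WITH FINITELY MANY INNER SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Möller and Osher bounded the Bregman distance between the $k$-th split Bregman iterate and a solution by $\|q\|^2/(2\lambda k)$, where $q$ is a source element and $\lambda$ is the penalty parameter. Their estimate requires exact solution of every subproblem. We replace the exact solution by any fixed number $N$ of alternating sweeps. For closed convex energies in finite dimensions that satisfy a source condition, we bound the same distance at the last iterate by
$$(1+\varepsilon)\frac{\|q\|^2}{4\lambda k}+C_\varepsilon\frac{\lambda M^2}{N\sqrt k}.$$
Here $M$ is the largest distance of the split variable from its optimal value. It is bounded independently of $N$ if the solution set is bounded. For every $N$, the coefficient $1/4$ and the order of the second term are optimal. For the dual elastic net problem we prove an $O(1/k)$ bound on the squared $\ell^2$ error for all $N$ and $\lambda$, and show that for finite $N$ a dimension dependent term cannot be avoided.

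*Key words and phrases.* Split Bregman method, Bregman distance, last iterate, $\ell^1$ minimization.

## 1. Introduction

Sparse solutions of an underdetermined system $Au=f$, with $A\in\mathbf R^{m\times n}$, are usually computed from one of the convex models
$$\min_u\|u\|_1\quad\text{subject to }Au=f,\tag{1.1}$$
$$\min_u\|u\|_1+\frac1{2\alpha}\|u\|^2\quad\text{subject to }Au=f.\tag{1.2}$$
These models, their duals, and total variation regularization are all of the form
$$\min_u H(u)+R(Tu).\tag{1.3}$$
The split Bregman method of Goldstein and Osher [8] introduces $d=Tu$ and enforces this constraint by Bregman iteration. Each subproblem is approximated by $N$ sweeps of alternating minimization in $u$ and $d$.

Yang, Möller and Osher [17] gave an $O(1/k)$ estimate for the Bregman distance at the $k$-th iterate, and derived from it an $\ell^2$ estimate for their dual method for (1.2). Both results assume exact joint minimization. The authors remark that several sweeps are needed in practice for the estimates to apply, but do not determine how many.

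We answer this question under the same source condition. Theorem 4.5 gives their estimate with the additional term $C\lambda M^2/(N\sqrt k)$, where $M=\sup_i\|d_i-T\tilde u\|$ for a solution $\tilde u$. Theorem 5.1 shows that this term is attained up to a constant for all $N$ and $k$. Thus, for fixed $\lambda$ and fixed bounds on $\|q\|$ and $M$, an error of order $1/k$ at iteration $k$ is guaranteed exactly when $N$ is at least of order $\sqrt k$. If $R$ has a Lipschitz gradient, Theorem 4.6 bounds the squared gradient error by $O(1/k)$ for every $N$, without reference to $M$. This covers the dual method.

Section 2 reviews the known estimates, and Section 3 describes the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Known estimates for split Bregman methods

Throughout, $H$ and $R$ are proper closed convex functions on Euclidean spaces and $T$ is linear. We assume the *source condition*: there are $\tilde u$ and $q$ with
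$$T^tq\in\partial H(\tilde u),\qquad -q\in\partial R(\tilde d),\qquad \tilde d=T\tilde u.\tag{2.1}$$
It holds at any minimizer of (1.3) at which the subdifferential sum and chain rules apply [17, Lemma 4.3]. For $p\in\partial J(u)$ we write $D_J^p(\tilde u,u)=J(\tilde u)-J(u)-\langle p,\tilde u-u\rangle$.

### 2.1. Exact minimization

Suppose that $(u_k,d_k)$ minimizes $H(u)+R(d)+\frac\lambda2\|Tu-d+b_{k-1}\|^2$, where $b_0=0$ and $b_k=b_{k-1}+Tu_k-d_k$. Let $p_u^k$ and $p_d^k$ be the subgradients in the optimality conditions. Building on Burger, Resmerita and He [3], the main estimate of [17], equation (4.13) there, is
$$D_k:=D_H^{p_u^k}(\tilde u,u_k)+D_R^{p_d^k}(\tilde d,d_k)\le\frac{\|q\|^2}{2\lambda k}.\tag{2.2}$$
This iteration is the proximal point method for the dual problem [13]. The sharp bound of Taylor, Hendrickx and Glineur [15, Theorem 4.1] therefore replaces the $2$ in (2.2) by $4$.

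### 2.2. One sweep

For $N=1$ the method is ADMM, or Douglas–Rachford splitting; see [4] for its convergence. He and Yuan [9] proved an $O(1/k)$ rate for the squared residual. For the error terms that strong convexity or smoothness provide, Davis and Yin [6, Theorem 2.1] obtained $o(1/k)$ at the best iterate and $o(1/\sqrt k)$ at the last.

If one term has an $\alpha$-Lipschitz gradient, last-iterate $O(1/k)$ bounds on the objective are known for restricted values of $\alpha/\lambda$ [6, 18]. The sharp bound of Liu and Hu [11] allows $\alpha/\lambda\le15/7$ for $k\ge2$. The default parameters of [17] give $\alpha/\lambda=50$, since the parameter $\lambda$ of Algorithm 5 there is the reciprocal of ours.

### 2.3. Inexact minimization

Analyses of inexact augmented Lagrangian methods typically impose summable errors [13, 16] or a relative error test [7], so that the number of sweeps is not fixed in advance. For strongly convex quadratic programs, Cipolla and Gondzio [5] showed that a problem dependent constant number of sweeps suffices. We know of no published counterpart of (2.2) for general convex energies and a fixed $1<N<\infty$.

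## 3. Split Bregman with $N$ sweeps

We study the following method and assume that its $u$-subproblems have minimizers.

**Algorithm 1** Split Bregman with $N$ sweeps

> **Parameters:** $\lambda>0$, $N\ge1$. **Initialization:** $d_0$ arbitrary, $b_0=0$.
>
> For $k=1,2,\dots$, set $d^0=d_{k-1}$ and compute, for $j=1,\dots,N$,
> $$u^j\in\arg\min_u H(u)+\tfrac\lambda2\|Tu-d^{j-1}+b_{k-1}\|^2,$$
> $$d^j=\arg\min_d R(d)+\tfrac\lambda2\|Tu^j-d+b_{k-1}\|^2.$$
> Update $u_k=u^N$, $d_k=d^N$ and $b_k=b_{k-1}+Tu_k-d_k$.

We define $D_k$ as in (2.2), using the subgradients of the last sweep,
$$p_u^k=-\lambda T^t(b_k+d^N-d^{N-1}),\qquad p_d^k=\lambda b_k.$$

Theorems are stated in these variables. In lemmas and proofs we use the following normalization. Put $x=Tu-\tilde d$, replace $d$ by $d-\tilde d$ and $b$ by $b+q/\lambda$, and let
$$F(x)=\lambda^{-1}\inf\{H(u)-H(\tilde u)-\langle q,x\rangle:\ Tu=\tilde d+x\},$$
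$$G(d)=\lambda^{-1}\big(R(\tilde d+d)-R(\tilde d)+\langle q,d\rangle\big).$$
These functions are convex and nonnegative, and they vanish at $0$. Now $b_0=q/\lambda$, and iteration $k$ performs $N$ sweeps of alternating minimization on
$$L_b(x,d)=F(x)+G(d)+\langle b,x-d\rangle+\tfrac12\|x-d\|^2,\qquad b=b_{k-1}.$$
The *reversed order*, in which $d$ is updated first as in Algorithm 5 of [17], has the same normal form. One exchanges the two blocks and the sign of $b$.

Superscripts refer to the sweeps of iteration $k$. A subscript $k$ alone refers to its last sweep, and a bar denotes the mean over $j=1,\dots,N$. Set
$$r^j=x^j-d^j,\quad e^j=d^j-d^{j-1},\quad a^j=r^j+e^j,\quad \xi^j=x^j-x^{j-1},$$
$$\ell^j=L_b(x^j,d^j),\qquad \delta^j=\ell^j-\ell^N,$$
where $x^0=x_{k-1}$ if $k\ge2$. The optimality conditions are
$$s^j:=-b-a^j\in\partial F(x^j),\qquad t^j:=b+r^j\in\partial G(d^j).$$
With $P_k=F(x_k)+G(d_k)\ge0$ we have
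$$\ell_k=P_k+\tfrac12\|b_k\|^2-\tfrac12\|b_{k-1}\|^2,\qquad D_k/\lambda=-P_k-\langle b_k,r_k\rangle-\langle e_k,x_k\rangle.\tag{3.1}$$

## 4. Convergence analysis

The letter $C$ denotes absolute constants. We will use the quantities
$$V_k=\tfrac12\|b_k\|^2+\tfrac1{2N}\|d_k\|^2,\qquad W_k=\|r_k\|^2+N\|e_k\|^2,\qquad \gamma_k=\tfrac1N\|d_k-d_{k-1}\|^2,$$
$$Q_k=\frac1N\sum_{j=1}^N\big(\delta^j+\tfrac12\|a^j\|^2\big),\qquad M=\sup_{k\ge0}\|d_k\|,\qquad \mu=\frac M{\sqrt N}.$$

### 4.1. Estimates for one outer iteration

Each half sweep minimizes a $1$-strongly convex function, and $\partial F$ and $\partial G$ are monotone. Hence, for $j\ge2$,
$$\ell^{j-1}-\ell^j\ge\tfrac12\|\xi^j\|^2+\tfrac12\|e^j\|^2,\qquad \|e^j\|\le\|\xi^j\|\le\|e^{j-1}\|.\tag{4.1}$$
The first inequality also holds for $j=1$ when $k\ge2$. Let
$$B^j(x,d)=F(x)+G(d)-F(x^j)-G(d^j)-\langle s^j,x-x^j\rangle-\langle t^j,d-d^j\rangle\ge0.$$
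Since $s^j+t^j=-e^j$, expanding the squares gives, with $r=x-d$,
$$\begin{aligned}L_b(x,d)-\ell^j-B^j(x,d)&=-\langle e^j,x-x^j\rangle+\tfrac12\|r-r^j\|^2\\&=\tfrac12\|d^j-d\|^2-\tfrac12\|d^{j-1}-d\|^2+\tfrac12\|r-a^j\|^2.\end{aligned}\tag{4.2}$$
We average over $j$, as in the usual analysis of the proximal gradient method [2]. For all $(x,d)$ this yields
$$\ell_k+\frac1N\sum_j\big(\delta^j+\tfrac12\|a^j-r\|^2\big)\le L_{b_{k-1}}(x,d)+\frac{\|d_{k-1}-d\|^2-\|d_k-d\|^2}{2N}.\tag{4.3}$$

**Lemma 4.1.**

(a) *For $k\ge1$ we have $V_k+P_k+Q_k\le V_{k-1}$. Every sum of consecutive $\ell_k$ lies in $[-V_0,V_0]$.*

(b) *For $k\ge1$ we have $\|\bar a_k-r_k\|^2\le\gamma_k$ and $N\|e_k\|^2\le2\gamma_k$.*

(c) *If $b_{k-1}\in\partial G(d_{k-1})$, which always holds for $k\ge2$, then $2Q_k\ge\frac1N\|r_k\|^2+N\|e_k\|^2$ and $8Q_k\ge W_k$.*

(d) *For $k\ge2$,*
$$\sum_j\big(\|e^j\|^2-\|e^N\|^2\big)+\sum_j\|\xi^j-e_{k-1}\|^2\le W_{k-1}-W_k.$$

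*Proof.* By (4.1), $\delta^j\ge(N-j)\|e^N\|^2$ and $\delta^j\ge|\langle e^N,x^N-x^j\rangle|$. Using (4.2) for sweep $N$ at the point $(x^j,d^j)$, we also obtain $\|r^j-r^N\|^2\le4\delta^j$.

(a) Taking $x=d=0$ in (4.3) gives $\ell_k+Q_k\le(\|d_{k-1}\|^2-\|d_k\|^2)/(2N)$. Both claims follow from this and (3.1).

(b) Taking $(x,d)=(x_k,d_k)$ in (4.3) gives
$$\sum_j\big(2\delta^j+\|a^j-r_k\|^2\big)\le N\gamma_k.$$
Jensen's inequality proves the first claim. Since $a^N-r_k=e_k$, the left side is also at least $(N^2-N+1)\|e_k\|^2$, which proves the second.

(c) The function $\hat G=G-\langle b,\cdot\rangle$ is minimal at $d^0$, and $r^j\in\partial\hat G(d^j)$. Therefore $\sum_j\langle r^j,e^j\rangle\ge\hat G(d^N)-\hat G(d^0)\ge0$, and
$$2NQ_k\ge\sum_j\big(\|r^j\|^2+\|e^j\|^2+2\delta^j\big)\ge\|r_k\|^2+N^2\|e_k\|^2.$$
For the second claim, estimate the middle expression using
$$\|r^j\|^2+\tfrac43\delta^j\ge\|r^j\|^2+\tfrac13\|r^j-r_k\|^2\ge\tfrac14\|r_k\|^2,\qquad \sum_j\big(\|e^j\|^2+\tfrac23\delta^j\big)\ge\tfrac{N^2}3\|e_k\|^2.$$

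(d) We have $L_{b_{k-1}}(x,d)=L_{b_{k-2}}(x,d)+\langle r_{k-1},x-d\rangle$, and in particular $\ell^0=\ell_{k-1}+\|r_{k-1}\|^2$. Applying (4.2) for the last sweep of iteration $k-1$ at $(x_k,d_k)$ gives
$$\ell_k-\ell^0\ge-\Big\langle e_{k-1},\sum_j\xi^j\Big\rangle+\tfrac12\|r_k\|^2-\tfrac12\|r_{k-1}\|^2.\tag{4.4}$$
By (4.1) the left side is at most $-\frac12\sum_j(\|\xi^j\|^2+\|e^j\|^2)$. Completing the squares proves (d). □

By (d), the sequence $W_k$ is nonincreasing, and
$$\tilde W_k:=\|r_k\|^2+\gamma_k\le\|r_k\|^2+\sum_j\|e^j\|^2\le W_{k-1}\qquad(k\ge2).\tag{4.5}$$
Part (a) gives $\|r_1\|^2\le8V_0$ and $\gamma_1\le8V_0$, so $W_1\le24V_0$ by (b). Together with (a) and (c) this yields
$$W_k\le32V_0/k,\qquad M^2\le2NV_0.\tag{4.6}$$

### 4.2. The residual

The bound (4.6) is too weak for our purpose, since it does not separate $\|b_0\|$ from $\mu$. The next lemma does so. Its idea is that the direction of the outer steps changes slowly, so that the iterates can stay in a ball of radius $M$ only if these steps are short.

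**Lemma 4.2.** *For $i,l\ge1$,*
$$\sum_{k=i+1}^{i+l}\gamma_k\le4\mu\sqrt{lW_i}.$$

*Proof.* Let $k\ge2$. By (4.2) at $(x_k,d_k)$ and (4.1),
$$\begin{aligned}B^j(x_k,d_k)+\tfrac12\|r^j-r_k\|^2&=\langle e^j,x^N-x^j\rangle-\delta^j\\&\le\frac12\sum_{j'>j}\big(\|e^j\|^2-\|e^{j'}\|^2\big)\le\frac N2\big(\|e^j\|^2-\|e^N\|^2\big).\end{aligned}$$
Put $\eta_k^j=r^j-r_k$, and let $\beta_k$ be the mean of the numbers $B^j(x_k,d_k)$. Lemma 4.1(d) gives
$$\beta_k+\frac1N\sum_j\|\eta_k^j\|^2\le W_{k-1}-W_k.\tag{4.7}$$

Average the inequalities $B^j\ge0$ of iteration $k$ at $(x_{k+1},d_{k+1})$, and those of iteration $k+1$ at $(x_k,d_k)$. Adding the results gives
$$\langle\bar s_{k+1}-\bar s_k,x_{k+1}-x_k\rangle+\langle\bar t_{k+1}-\bar t_k,d_{k+1}-d_k\rangle\ge-\beta_k-\beta_{k+1}.$$
Here $\bar t_k=b_k+\bar\eta_k$ and $\bar s_k=-\bar t_k-(d_k-d_{k-1})/N$. Write $\rho=r_{k+1}-r_k$ and $z_k=r_k+d_k-d_{k-1}$. After multiplication by $-2$, the inequality becomes
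$$\tilde W_{k+1}-\tilde W_k+\tfrac1N\|z_{k+1}-z_k\|^2+\tfrac{N-1}N\|\rho\|^2+2\langle\bar\eta_{k+1}-\bar\eta_k,\rho\rangle\le2\beta_k+2\beta_{k+1}.$$
Because $\eta_k^N=0$, the last two terms on the left equal
$$\frac1N\sum_{j<N}\big(\|\rho\|^2+2\langle\eta^j_{k+1}-\eta^j_k,\rho\rangle\big)\ge-\frac2N\sum_j\big(\|\eta_k^j\|^2+\|\eta_{k+1}^j\|^2\big).$$
Summing over $k>i$ and using (4.5) and (4.7), we obtain
$$\sum_{k>i}\|z_{k+1}-z_k\|^2\le5NW_i.$$

For $k>i$, (4.5) also gives $\|z_k\|^2\le2NW_i$. Monotonicity of $\partial G$ gives $\langle r_k,d_k-d_{k-1}\rangle\ge0$, and hence $N\gamma_k\le\langle z_k,d_k-d_{k-1}\rangle$. Summation by parts and the Cauchy–Schwarz inequality now yield
$$N\sum_{k=i+1}^{i+l}\gamma_k\le M\Big(\|z_{i+1}\|+\|z_{i+l}\|+\sum_{k=i+1}^{i+l-1}\|z_{k+1}-z_k\|\Big)\le M\sqrt{NW_i}\,\big(\sqrt8+\sqrt{5(l-1)}\big).$$
The last factor is at most $\sqrt{13l}$. □

**Lemma 4.3.** *For $k\ge1$ we have $W_k\le C\Omega_k$, where $\Omega_k=V_0/k^2+\mu^2/k$.*

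*Proof.* By Lemma 4.1(d),
$$\Big\langle e_{k-1},\sum_j\xi^j\Big\rangle\le\tfrac32N\|e_{k-1}\|^2+\tfrac12(W_{k-1}-W_k).$$
Insert this and $\ell^0=\ell_{k-1}+\|r_{k-1}\|^2$ into (4.4). With Lemma 4.1(b) we get, for $k\ge2$,
$$W_k\le2(\ell_k-\ell_{k-1})+4N\|e_{k-1}\|^2\le2(\ell_k-\ell_{k-1})+8\gamma_{k-1}.$$
Sum over $k=i+1,\dots,i+l$, and then average over $i=l+1,\dots,2l$. Lemmas 4.1(a) and 4.2 give
$$lW_{3l}\le\frac{4V_0}l+32\mu\sqrt{2lW_l}.$$

Choose an absolute constant $C_0\ge64$ with $25(4+46\sqrt{C_0})\le C_0$. For $k\le2$, (4.6) gives $W_k\le C_0\Omega_k$. For $k\ge3$, put $l=\lfloor k/3\rfloor\ge k/5$. By induction,
$$W_k\le W_{3l}\le(4+46\sqrt{C_0})\,\Omega_l\le C_0\Omega_k.\qquad\square$$

### 4.3. The Bregman distance for general convex energies

We regard $(b_k)$ as a perturbed proximal point sequence. The next lemma uses the moving reference point of Zamani and Glineur [19], with the fractions $\theta_k$ used by Liu and Hu [11]. Fix $K$ and set
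$$\theta_k=\frac1{2(K-k)+1}\quad(k\le K),\qquad v_0=1,\quad v_k=\frac{v_{k-1}}{1-\theta_k},\quad w_k=\theta_kv_k\quad(1\le k<K).$$

**Lemma 4.4.** *Let $b_k=b_{k-1}+r_k$. Suppose that real numbers $E_k$ and $\Delta_{ik}$ satisfy $E_k\le-\langle b_k,r_k\rangle$ for $1\le k\le K$, and*
$$E_k\le E_i+\langle b_i-b_k,r_k\rangle+\Delta_{ik}\qquad(1\le i<k\le K).$$
*Then*
$$E_K\le\frac{\|b_0\|^2}{4K}+\sum_{k=2}^K\frac{\theta_k}{v_{k-1}}\sum_{i<k}w_i\Delta_{ik}.\tag{4.8}$$

*Proof.* Let $\omega_0=0$, $Z_0=0$ and
$$(\omega_k,Z_k)=(1-\theta_k)(\omega_{k-1},Z_{k-1})+\theta_k(b_k,E_k).$$
Then $Z_K=E_K$. Put $\zeta=b_k-\omega_{k-1}$. The convex combination of the hypotheses with weights $1/v_{k-1}$ and $w_i/v_{k-1}$ gives
$$Z_k-Z_{k-1}\le-\theta_k\langle\zeta,r_k\rangle+\frac{\theta_k}{v_{k-1}}\sum_{i<k}w_i\Delta_{ik}.$$
Let $S_k=\|b_k-\omega_k\|^2/(4(K-k))$ for $k<K$, and $S_K=0$. For $k\ge1$ we have $S_k=(K-k)\theta_k^2\|\zeta\|^2$, so
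$$S_k-\theta_k\langle\zeta,r_k\rangle=-(K-k+1)\theta_k^2\|\zeta\|^2+\theta_k\langle\zeta,b_{k-1}-\omega_{k-1}\rangle\le S_{k-1}.$$
Summing over $k$ proves (4.8). □

**Theorem 4.5.** *Assume (2.1), run Algorithm 1 with any $\lambda>0$ and $N\ge1$, and let $M=\sup_{i\ge0}\|d_i-\tilde d\|$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all $k\ge1$*
$$\boxed{D_H^{p_u^k}(\tilde u,u_k)+D_R^{p_d^k}(\tilde d,d_k)\le(1+\varepsilon)\frac{\|q\|^2}{4\lambda k}+C_\varepsilon\frac{\lambda M^2}{N\sqrt k}}\tag{4.9}$$
*and*
$$\boxed{\|Tu_k-d_k\|^2\le C\Big(\frac{\|q\|^2}{\lambda^2k^2}+\frac{M^2}{Nk}\Big).}\tag{4.10}$$
*We always have $M^2\le\|d_0-\tilde d\|^2+N\|q\|^2/\lambda^2$. If the solution set of (1.3) is bounded, then $M$ is bounded independently of $N$.*

*Proof.* Since $2V_0\le\|b_0\|^2+\mu^2$, Lemma 4.3 gives (4.10).

For (4.9), fix $K$ and put
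$$E_k=-P_k-\langle b_k,r_k\rangle=-\ell_k-\tfrac12\|r_k\|^2.$$
Lemma 4.1(b) and $\gamma_K\le4\mu^2$ give $\|e_K\|\le C\mu$. Also $\|e_K\|\le\sqrt{W_K/N}$. Hence, by (3.1),
$$D_K/\lambda\le E_K+\|e_K\|(M+\|r_K\|)\le E_K+C\mu\sqrt{\Omega_K}.\tag{4.11}$$

The first hypothesis of Lemma 4.4 holds because $P_k\ge0$. For the second, apply (4.3) for iteration $i$ at $(x_k,d_k)$ and use Jensen's inequality:
$$\ell_i+\tfrac12\|\bar a_i-r_k\|^2\le\ell_k+\langle b_{i-1}-b_{k-1},r_k\rangle+\Delta'_{ik},\qquad \Delta'_{ik}=\frac{\|d_{i-1}-d_k\|^2-\|d_i-d_k\|^2}{2N}.$$
Equivalently,
$$E_k\le E_i+\langle b_i-b_k,r_k\rangle+\tfrac12\|r_i-r_k\|^2-\tfrac12\|\bar a_i-r_k\|^2+\Delta'_{ik}.$$
By Lemma 4.1(b), the difference of squares is at most $\|r_i-r_k\|\,\|\bar a_i-r_i\|\le2\sqrt{\gamma_iW_i}$ for $i<k$. So Lemma 4.4 applies with $\Delta_{ik}=\Delta'_{ik}+2\sqrt{\gamma_iW_i}$.

We estimate the two resulting contributions to (4.8), which occur only for $K\ge2$. In both we use the telescoping identity
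$$\sum_{k=i+1}^K\frac{\theta_k}{v_{k-1}}=\frac1{v_i}.$$

*The terms $\Delta'_{ik}$.* Summation by parts gives
$$2N\sum_{i<k}w_i\Delta'_{ik}\le w_1\|d_0-d_k\|^2+\sum_{i=1}^{k-2}(w_{i+1}-w_i)\|d_i-d_k\|^2.$$
We have $w_1=1/(2K-2)$. For $i\ge1$ and $\tau=K-i\ge2$, the definition of the weights and (4.5) give
$$\frac{w_{i+1}-w_i}{v_i}=\frac3{(2\tau-2)(2\tau+1)}\le\frac2{\tau^2},\qquad \frac{\|d_i-d_k\|^2}N\le\min\{4\mu^2,\tau^2W_i\}.$$
The contribution is therefore at most
$$\frac{\mu^2}{K-1}+\sum_{i=1}^{K-2}\min\Big\{\frac{4\mu^2}{(K-i)^2},W_i\Big\}.$$
The indices $i<K/2$ contribute at most $C\mu^2/K$. For the others $W_i\le C\Omega_K$, so their sum is at most
$$\int_0^\infty\min\{4\mu^2/\tau^2,\,C\Omega_K\}\,d\tau\le C\mu\sqrt{\Omega_K}.$$
In total this contribution is at most $C\mu\sqrt{\Omega_K}$.

*The terms $2\sqrt{\gamma_iW_i}$.* They contribute $2\sum_{i<K}\theta_i\sqrt{\gamma_iW_i}$, where $\theta_i\le1/(K-i+1)\le i/K$. Fix an integer $I\ge1$. By $\gamma_i\le4\mu^2$ and (4.6), the indices $i\le I$ contribute at most $CI^2\mu\sqrt{V_0}/K$. For $i>I$ we have $\sqrt{\gamma_iW_i}\le W_{i-1}\le C\Omega_i$. The Cauchy–Schwarz inequality gives
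$$\sum_{I<i<K}\frac{\Omega_i}{K-i+1}=\frac1{K+1}\sum_{I<i<K}\Big(\frac1i+\frac1{K-i+1}\Big)\Big(\frac{V_0}i+\mu^2\Big)\le\frac CK\Big(\frac{V_0}{\sqrt I}+\mu^2\sqrt K\Big).$$

Combining these bounds with (4.11), we find
$$\frac{D_K}\lambda\le\frac{\|b_0\|^2}{4K}+\frac CK\Big(\frac{V_0}{\sqrt I}+I^2\mu\sqrt{V_0}\Big)+\frac{C\mu^2}{\sqrt K}.$$
Choose $I$ with $C/\sqrt I\le\varepsilon/4$. By Young's inequality, $CI^2\mu\sqrt{V_0}\le\varepsilon V_0/4+C_\varepsilon\mu^2$. Since $2V_0\le\|b_0\|^2+\mu^2$, this proves (4.9).

The first bound on $M$ is (4.6). For the second, Lemma 4.1(a) bounds $P_k$ and $\|r_k\|$ independently of $k$ and $N$. In the original variables, the pairs $(u_k,d_k)$ therefore lie in a fixed sublevel set of the closed convex function
$$H(u)+R(d)-\langle q,Tu-d\rangle+\|Tu-d\|^2.$$
Its minimizers are the pairs $(u,Tu)$ for which $u$ solves (1.3). If they form a bounded set, then every sublevel set is bounded. □

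### 4.4. Energies with a smooth term

**Theorem 4.6.** *Assume (2.1), and let $R$ be differentiable with $\alpha$-Lipschitz gradient, $\alpha>0$. Run Algorithm 1 with any $\lambda>0$ and $N\ge1$ from a point $d_0$ with $\nabla R(d_0)=0$. Then for all $k\ge1$*
$$\boxed{\|\nabla R(d_k)-\nabla R(\tilde d)\|^2\le\frac{2\alpha}{\lambda k}\Big(\|q\|^2+\frac{\lambda^2}N\|d_0-\tilde d\|^2\Big).}\tag{4.12}$$
*For the reversed order, started at any $u_0$, the estimate holds with $4$ in place of $2$ and $Tu_0$ in place of $d_0$.*

*Proof.* Let $\kappa=\alpha/\lambda$. In the order of Algorithm 1, $\nabla G$ is $\kappa$-Lipschitz, and we set
$$\sigma=0,\quad \zeta_k=x_k,\quad \pi_k=b_k=\nabla G(d_k),\quad \mathcal L(z,\beta)=F(z)+\langle\beta,z\rangle-G^*(\beta).$$
In the reversed order, $\nabla F$ is $\kappa$-Lipschitz, and we set
$$\sigma=1,\quad \zeta_k=d_k,\quad \pi_k=b_k+e_k=-\nabla F(x_k),\quad \mathcal L(z,\beta)=G(z)-\langle\beta,z\rangle-F^*(-\beta).$$
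In both cases $\lambda\|\pi_k\|$ is the gradient error. We first suppose that $b_0\in\partial G(d_0)$.

The function $\mathcal L$ is convex in $z$, and $\sup_\beta\mathcal L(z,\beta)=\Phi(z):=F(z)+G(z)$. The conjugate of the smooth function is $1/\kappa$-strongly convex, with minimum value $0$ at $0$. Hence $\mathcal L(z,0)\ge0$, $\mathcal L(0,\beta)\le-\|\beta\|^2/(2\kappa)$, and
$$\begin{aligned}\mathcal L(\zeta_k,\beta)&\le P_k+\langle\beta,r_k\rangle-\tfrac1{2\kappa}\|\beta-\pi_k\|^2\\&=\ell_k+\tfrac12\|\beta-b_{k-1}\|^2-\tfrac12\|\beta-b_k\|^2-\tfrac1{2\kappa}\|\beta-\pi_k\|^2.\end{aligned}$$
Put $\hat\ell_k=\ell_k+\frac\sigma2\|e_k\|^2$ and $h=2(\kappa+\sigma)$. When $\sigma=1$ we use the inequality $\|z\|^2/c+\|e\|^2\ge\|z+e\|^2/(c+1)$, with $c=\kappa$ and with $c=1$. In both cases we obtain
$$\mathcal L(\zeta_k,\beta)\le\hat\ell_k+\tfrac12\|\beta-b_{k-1}\|^2-\tfrac12\big(1+\tfrac2h\big)\|\beta-b_k\|^2,\tag{4.13}$$
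$$\tfrac12\big(\tfrac1\kappa+\tfrac1{1+\sigma}\big)\|\pi_k\|^2\le\hat\ell_k+\tfrac12\|b_{k-1}\|^2.\tag{4.14}$$
Moreover, (4.3) with $x=d=z$ and Lemma 4.1(c) give
$$\hat\ell_k+\frac{\|\zeta_k-d_k\|^2}{2N}\le\Phi(z)+\frac{\|d_{k-1}-z\|^2-\|d_k-z\|^2}{2N}.\tag{4.15}$$

We again compare with averages of earlier iterates [14, 19], but shift the weights by $h$ so that the terms involving $\beta$ can be absorbed. Fix $K$ and let
$$c_k=\frac1{K-k+1+h}\quad(1\le k\le K+1),\qquad g_k=c_{k+1}-c_k=c_kc_{k+1}\quad(1\le k\le K).$$
Then $c_k-(K-k)g_k=hg_k$. For $k<K$ we also have $g_{k+1}\le(1+2/h)g_k$ and $g_k\le c_k$.

Let $\omega_0=0$ and $\omega_k=c_{k+1}^{-1}\sum_{i\le k}g_i\zeta_i$. By convexity and (4.13),
$$c_{k+1}\mathcal L(\omega_k,\beta)\le\sum_{i\le k}g_i\hat\ell_i+\frac{g_1}2\|\beta-b_0\|^2-\frac{c_1}{2\kappa}\|\beta\|^2.$$
Maximizing over $\beta$ gives
$$c_{k+1}\Phi(\omega_k)\le\sum_{i\le k}g_i\hat\ell_i+\frac{c_1\|b_0\|^2}{2(K-1+h-\kappa)}.\tag{4.16}$$
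Multiply (4.15) at $z=\omega_{k-1}$ by $c_k$ and sum over $k\le K$. The distance terms telescope, because
$$c_{k+1}\|d_k-\omega_k\|^2\le c_k\|d_k-\omega_{k-1}\|^2+g_k\|d_k-\zeta_k\|^2.$$
Using (4.16) and $\Phi(\omega_0)=0$, we get
$$h\sum_{k=1}^Kg_k\hat\ell_k\le\frac{c_1\|d_0\|^2}{2N}+\frac{(K-1)c_1\|b_0\|^2}{2(K-1+h-\kappa)}.$$

Bound the left side from below by (4.13) at $\beta=0$ for $k<K$, and by (4.14) for $k=K$. Since $hg_K=1/(1+h)$, it follows that
$$\frac1{1+h}\Big(\frac1\kappa+\frac1{1+\sigma}\Big)\|\pi_K\|^2\le\frac{c_1}N\|d_0\|^2+c_1\Big(\frac{K-1}{K-1+h-\kappa}+\frac h{K-1+h}\Big)\|b_0\|^2.$$
We have $c_1\le1/(K+2\sigma)$. The coefficient of $\|b_0\|^2$ equals $c_1$ if $K=1$. If $K\ge2$, it is at most
$$\frac{K-1+h}{(K+h)(K-1+h-\kappa)}\le\frac1{K+h-2\kappa}=\frac1{K+2\sigma}.$$
The coefficient of $\|\pi_K\|^2$ is at least $1/(2\kappa(1+\sigma))$. Thus
$$\|\pi_K\|^2\le\frac{4(1+\sigma)\kappa V_0}{K+2\sigma}.\tag{4.17}$$

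For $\sigma=0$, the condition $b_0\in\partial G(d_0)$ is the hypothesis $\nabla R(d_0)=0$, and (4.17) is (4.12). For $\sigma=1$, the condition holds after one iteration. Applying (4.17) from there, with $V_1\le V_0$, proves the claim for $k\ge2$. For $k=1$ we have $\|\pi_1\|^2\le2\kappa F(x_1)\le2\kappa V_0$. □

### 4.5. Application to $\ell^1$ minimization

Let $A$ have full row rank.

**4.5.1. The primal model.** For (1.1), take $T=I$ and $R=\|\cdot\|_1$, and let $H$ be the indicator function of $\{Au=f\}$. Then $\|q\|^2\le n$. The solution set is bounded, so $M$ is bounded independently of $N$. Theorem 4.5 gives
$$\|\tilde u\|_1-\langle p_d^k,\tilde u\rangle\le\frac{(1+\varepsilon)n}{4\lambda k}+C_\varepsilon\frac{\lambda M^2}{N\sqrt k}.$$

**4.5.2. The dual elastic net model.** The dual of (1.2) has the form (1.3) with
$$H(y)=-\langle f,y\rangle,\qquad T=A^t,\qquad R(d)=\tfrac\alpha2\|\operatorname{shrink}(d,1)\|^2,$$
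where $\operatorname{shrink}(d,1)_i=\operatorname{sign}(d_i)\max(|d_i|-1,0)$. If $\tilde y$ is a dual solution, then $\hat u=\alpha\operatorname{shrink}(A^t\tilde y,1)$ solves (1.2), and $q=-\hat u$.

As in [17, Section 4.3.2], we use the reconstruction $\hat u_k=\alpha\operatorname{shrink}(d_k,1)=\nabla R(d_k)$. For $d_0=0$, Theorem 4.6 gives
$$\|\hat u_k-\hat u\|^2\le\frac{2\alpha}{\lambda k}\|\hat u\|^2+\frac{2\alpha\lambda}{Nk}\|A^t\tilde y\|^2,\qquad \|A^t\tilde y\|\le\sqrt n+\frac{\|\hat u\|}\alpha.\tag{4.18}$$
In the reversed order with $y_0=0$, the error bound doubles. The estimate for exact minimization in [17, (4.23)] is $\alpha\|\hat u\|^2/(\lambda k)$. It is recovered up to an absolute factor once $N\|\hat u\|^2\ge\lambda^2\|A^t\tilde y\|^2$.

**Remarks.**

- For $\varepsilon=1$, the first term of (4.9) is exactly the bound (2.2). For exact minimization, Lemma 4.4 applies with $\Delta_{ik}=0$ and returns the known constant $1/4$.
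- Theorem 4.5 also holds in the reversed order, with $Tu_i$ in place of $d_i$ in the statements about $M$.
- The constants $C$ and $C_\varepsilon$ have not been optimized. The estimates concern the unmodified algorithm. Accelerated variants such as [10] are different methods.

## 5. Worst-case examples

### 5.1. General energies

**Theorem 5.1.** *Let $N,K\ge1$ and $\lambda>0$.*

(a) *There are a problem satisfying (2.1) and a starting point with $\|q\|=\lambda$, $M=1/(2K)$ and $D_K=\|q\|^2/(4\lambda K)$.*

(b) *There are a problem satisfying (2.1), with a unique solution, and a starting point such that $\|q\|^2\le\lambda^2/N$, $M\le1$ and*
$$D_K\ge\frac{\lambda}{100N\sqrt K}.$$

Letting $K\to\infty$ in (a) shows that the coefficient $1/4$ in (4.9) cannot be lowered. Part (b) shows that the second term has the right order. It also shows that (2.2) fails for every finite $N$, even after multiplication by any constant.

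*Proof.* Every normalized instance with closed $F$ and $G$ arises from $T=I$, $H=\lambda(F+\langle b_0,\cdot\rangle)$ and $R=\lambda(G-\langle b_0,\cdot\rangle)$, with $q=\lambda b_0$. We therefore work in normalized variables.

(a) This is the dual form of the example in [15]. Let $F$ and $G$ be the indicator functions of $\{0\}$ and $[-\frac1{2K},\frac1{2K}]$ in $\mathbf R$, and take $d_0=0$, $b_0=1$. For $1\le k\le K$ we get $x_k=0$, $d_k=\frac1{2K}$ and $b_k=1-\frac k{2K}$. Thus $D_K/\lambda=b_Kd_K=\frac1{4K}$.

(b) Two lines at a small angle are a standard slow example for $N=1$; see [1]. We superpose many such pairs, and add a constraint that first affects the iterates in the very last sweep.

*One plane.* Let $\mathbf u,\mathbf v$ be unit vectors with $\langle\mathbf u,\mathbf v\rangle=c\in(0,1)$, and write $c^N=\cos\varphi$ with $0<\varphi<\pi/2$. Let $F$ and $G$ be the indicator functions of the lines they span. The iterates have the form
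$$x^j=X^j\mathbf u,\qquad d^j=cX^j\mathbf v,\qquad b_k=Y_k(\mathbf u-c\mathbf v),$$
where $X^j+Y_{k-1}=c^2(X^{j-1}+Y_{k-1})$ and $Y_k=Y_{k-1}+X_k$. Hence
$$Y_k=\cos^2\varphi\,(X_{k-1}+Y_{k-1}),\qquad X^j+Y_{k-1}=c^{2(j-N)}Y_k.$$
For any $J$, the addition formulas show that this recursion is solved by
$$X_k=\cos^k\varphi\,\cos((J-k)\varphi),\qquad Y_k=-\cos^k\varphi\,\cot\varphi\,\sin((J-k)\varphi).$$
During iteration $k$, the sequence $X^0,\dots,X^N$ is monotone, and it increases if $Y_k<0$. Its total change is $\tan^2\varphi\,|Y_k|\le\tan\varphi$, and its last increment is $-(c^{-2}-1)Y_k$. Since $N(1-c^2)\le c^{-2N}-1=\tan^2\varphi$, we also have
$$2NV_0=N(1-c^2)Y_0^2+c^2X_0^2\le1.$$

*Superposition.* Put $l=\lceil4\sqrt K\rceil$, $J=K+l$ and $\Theta=\pi/(6l)$. Then $\tan\Theta<0.14$ and $\cos^{K+1}\Theta\ge1-K\Theta^2\ge0.98$.

Take the orthogonal sum of $J$ such planes, with $\varphi_i=i\Theta/J$ for $i=1,\dots,J$, and multiply the initial data by $J^{-1/2}$. We still have $2NV_0\le1$. Let $U$ be the span of the vectors $\mathbf u_i$, and let $\mathbf w=J^{-1/2}\sum_i\mathbf u_i$. Write $\psi_k^j$ for the mean of the $J$ unscaled values $X^j$ in iteration $k$. For $j\ge1$ it equals $\langle\mathbf w,x^j\rangle$.

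Suppose $k\le J-6l$. For $0<\vartheta\le\pi$, all partial sums of $\sum_{i\ge1}\cos(i\vartheta)$ are at most $\pi/(2\vartheta)$. The weights $\cos^k\varphi_i\in[0,1]$ decrease in $i$. Summation by parts with $\vartheta=(J-k)\Theta/J$ therefore gives
$$\psi_k^N\le\frac\pi{2(J-k)\Theta}\le\frac12,\qquad\text{and hence}\qquad \psi_k^j<0.64\ \text{ for all }j.$$

For $J-6l<k\le K$, the value $Y_k$ is negative in every plane, so $\psi$ increases throughout these iterations. Moreover, $\psi_K^N\ge0.98\cos(\pi/6)>0.84$. Thus $\psi_*:=\psi_K^{N-1}\ge0.7$, and no sweep before the last sweep of iteration $K$ exceeds $\psi_*$.

In each plane, $c^{-2}-1\ge-\frac2N\log\cos\varphi\ge\varphi^2/N$ and $\sin(l\varphi)/\sin\varphi\ge3l/\pi$. Since $l\le5\sqrt K$, it follows that
$$\psi_K^N-\psi_*\ge\frac{0.98\cdot3l}{\pi N}\cdot\frac1J\sum_{i=1}^J\varphi_i^2\ge\frac{0.98\,\Theta}{6N}\ge\frac1{60N\sqrt K}.$$

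*The constraint.* Replace $F$ by the indicator function of $\{x\in U:\langle\mathbf w,x\rangle\le\psi_*\}$. The origin remains the only solution, and all sweeps before the last sweep of iteration $K$ are unchanged. In that last sweep,
$$\langle\mathbf w,x_K\rangle=\psi_*,\qquad s_K-(\psi_K^N-\psi_*)\mathbf w\in U^\perp.$$
Consequently
$$D_K/\lambda=\langle s_K,x_K\rangle=\psi_*(\psi_K^N-\psi_*)\ge\frac1{100N\sqrt K}.$$
Finally, $2NV_0\le1$ gives $\|b_0\|^2\le1/N$, and it gives $M\le1$ by (4.6). □

### 5.2. The dual elastic net model

The next example is a form of the stagnation known from linearized Bregman iteration [12].

**Proposition 5.2.** *Let $Nk\alpha\ge\lambda$. There is an instance of (1.2) for which Algorithm 1, applied to the dual with $d_0=0$, gives*
$$\|\hat u_k-\hat u\|^2=\|\hat u\|^2=\frac{\alpha\lambda}{4Nk}\|A^t\tilde y\|^2\ge\frac{\alpha\lambda n}{4Nk}.$$

*Proof.* Let $S=Nk\alpha/\lambda\ge1$ and $n=1+\lceil4(S-1)\rceil\le4S$. Choose $a=(1,\eta,\dots,\eta)^t\in\mathbf R^n$ with $0\le\eta\le\frac12$ and $\|a\|^2=S$. For $A=a^t$ and $f=\alpha$, the solutions are $\tilde y=2$ and $\hat u=(\alpha,0,\dots,0)^t$.

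As long as $0\le y\le1$, the $d$-step returns $d=ya$ and the Bregman variable stays zero. Each sweep then increases $y$ by $\alpha/(\lambda S)=1/(Nk)$. Hence $d_k=a$ and $\hat u_k=0$. The claim follows from $\|A^t\tilde y\|^2=4S\ge n$. □

In this range the second term of (4.18) is therefore attained within a factor of $8$. For no finite $N$ is there an error bound that tends to zero with $k$ and depends only on $\|\hat u\|$, $\alpha$, $\lambda$ and $N$.

## 6. Conclusion

Under a source condition, replacing exact minimization by $N$ sweeps adds a term of order $\lambda M^2/(N\sqrt k)$ to the last-iterate Bregman estimate, and this order is sharp. For fixed $\lambda$ and fixed bounds on $\|q\|$ and $M$, order $\sqrt k$ sweeps per iteration are sufficient, and in the worst case necessary, to keep the rate $1/k$ over a run of length $k$. For the dual elastic net method every $N$ gives the rate $1/k$ for the squared error, but the constant contains an unavoidable term of order $\alpha\lambda n/N$. We have not determined the best constants in the second term of (4.9) or in (4.12).
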